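# Recovering the Connectivity Density of an $\varepsilon$-Graph below the Vertex Spacing

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $\varepsilon$-graph on $n$ points of $\mathbb R^d$ with connectivity density $g$ carries about $N=n^2\varepsilon^d$ edge weights. We ask how finely these weights determine $g$. For random vertices and $2\le d\le4$, we prove that a density with $s\ge d/2+3$ bounded derivatives is determined in the interior with $L^2$ error $N^{-s/d}$, up to logarithms. No graph with $\mathcal O(N)$ edges does better. The resolution is therefore $n^{-2/d}/\varepsilon$, far below the vertex spacing $n^{-1/d}$. The estimate holds for the true geodesic weights and has the optimal dependence on the data misfit. On a regular grid the gain disappears entirely. In dimensions $d\ge5$ a smaller gain survives, and the full stability estimate fails for large $s$.

**Key words.** $\varepsilon$-graph, connectivity density, optimal recovery, ray transform, matrix concentration

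## 1. Introduction

Continuum models of transport in the brain need a diffusion coefficient at every point, while imaging supplies connection strengths between finitely many regions. Yang, Lee, Calder and Hao [16] link the two through a graph with weights $\eta(d_g(x_i,x_j)/\varepsilon)$, where $d_g$ is the path distance with local cost $g$. They show that the graph energy approximates a diffusion energy with coefficient proportional to $g^{-(d+2)}$. They then fit $g$ to 227 weights between 68 parcel centroids, and list the loss of variation inside a parcel as a limitation.

This raises a question that [16] does not pose: *can the edge weights resolve $g$ between the vertices?* Every edge crosses the space between its endpoints, and edges far outnumber vertices. On the other hand, each weight averages $g$ over a length $\varepsilon$ larger than the vertex spacing, and edges sharing a vertex are dependent.

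We show that, in dimensions two to four, the edges of a random graph are worth as much as the same number of point samples of $g$, up to logarithms. They determine $g$ down to the scale

$$h=\frac{r_n^2}{\varepsilon},\qquad r_n=\Big(\frac{\log^3n}{n}\Big)^{1/d}.$$

More precisely, every density that fits the data with root mean square misfit $\delta$ lies within

$$C\big(h^s+\delta+(\varepsilon\delta^2)^{s/(2s+1)}\big)$$

of $g$ in the interior $L^2$ norm (Theorem 3.4). The first term is optimal up to logarithms, and the other two are optimal up to constants (Theorem 3.5). For $d=3$ and the scaling $\varepsilon\approx n^{-1/5}$ used in [16], the resolution is about $n^{-7/15}$, against a vertex spacing of $n^{-1/3}$.

Several lines of earlier work are close. Recovery of a conformal factor from boundary distances goes back to Mukhometov [11]. The normal operator of the linearized problem is elliptic of order $-1$ [12], and Tarikere and Zhou [13] treat statistical inversion from finitely many noisy boundary distances. The papers [5, 6, 8] recover a manifold, or the distances between its sample points, from noisy pairwise data. In particular, [8] estimates those distances more accurately than the point spacing. Here the vertex positions are known, and the unknown is the density between them. Taupin [14] studies the forward problem of estimating conformal distances. For independent measurements, least squares analysed by matrix concentration gives nearly optimal recovery [2, 9]. Applied to vertex-disjoint edges, that theory has only $n/2$ measurements to work with. We know of no earlier result that reaches the rate set by the number of edges.

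The proof has two steps. The first treats the linearized problem (Theorem 3.3), whose Gram operator is a matrix U-statistic. Moment inequalities for these are known [10], but a perturbation placed at one vertex affects every edge at that vertex and spoils concentration. We attach a penalized auxiliary function to each vertex. The resulting operator has a matrix form of the self-bounding property of [1], and it does concentrate (Lemma 3.1). Its expectation is bounded below by filtered backprojection (Lemma 3.2), which is where dimension four enters. The second step absorbs the bending of optimal paths and the boundary effects by iterating over nested cutoffs.

Section 4 shows that the straight-line fit of [16] is the first in a sequence of convex problems that attains our rate. It also shows that neither randomness nor the restriction on the dimension can be dropped.

## 2. Weighted Graphs and the Recovery Problem

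### 2.1. Edge weights and misfit

Let $d\ge2$ and let $\Omega\subset\mathbb R^d$ be the closure of a bounded domain. The vertices $x_1,\dots,x_n$, $n\ge2$, are i.i.d. with a density $\rho$ on $\Omega$. Following [16], set

$$w_{ij}=\eta\Big(\frac{d_g(x_i,x_j)}{\varepsilon}\Big),\qquad d_g(x,y)=\inf_\gamma\int_0^1g(\gamma)|\gamma'|\,dt,$$

where $\gamma$ joins $x$ to $y$ in $\Omega$. The kernel $\eta$ is continuous, strictly decreasing on $[0,1]$, and zero on $[1,\infty)$.

**Assumption 2.1.** The density $\rho$ is bounded above and away from zero. For an integer $s\ge d/2+3$ and constants $0<\underline g<1\le M$, the connectivity density belongs to

$$\mathcal G=\{g\in W^{s,\infty}(\mathbb R^d):\ \underline g\le g\le1,\ \|g\|_{W^{s,\infty}}\le M\}.$$

The bound $g\le1$ is a normalization of $\varepsilon$. Fix a compact set $K$ with nonempty interior and an open set $U\supset K$ with $\overline U\subset\operatorname{int}\Omega$. Let $\mathbb A$ be the set of pairs $e=\{i,j\}$ with $x_i,x_j\in U$ and $r_e:=|x_i-x_j|<\varepsilon$. For small $\varepsilon$, the weight of such a pair determines $d_g(x_i,x_j)=\varepsilon\eta^{-1}(w_{ij})$. Put

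$$N=n^2\varepsilon^d,\qquad \|z\|_{\mathbb A}^2=\frac1N\sum_{e\in\mathbb A}z_e^2,\qquad \delta(g',g)=\varepsilon^{-1}\|d_{g'}-d_g\|_{\mathbb A}.$$

The resolution and the error modulus are

$$h=h(\varepsilon)=\varepsilon\Big(\frac{r_n}{\varepsilon}\Big)^{d/q},\quad q=\max\Big\{\frac d2,\,d-2\Big\},\qquad \omega(\delta)=h^s+\delta+(\varepsilon\delta^2)^{\frac s{2s+1}}.$$

Thus $h=r_n^2/\varepsilon$ for $d\le4$. In every dimension, $r_n^2\le h\le r_n$ whenever $r_n\le\varepsilon\le1$.

We write $\|\cdot\|$ for the $L^2(\mathbb R^d)$ norm. Unless stated otherwise, constants depend only on $d,\Omega,U,K$ and the bounds in Assumption 2.1.

### 2.2. Preliminaries

Parametrized by Euclidean arclength, optimal paths solve

$$\gamma''=\nabla\log g(\gamma)-(\gamma'\cdot\nabla\log g(\gamma))\,\gamma'. \tag{2.1}$$

Let $\gamma_{x,\theta}$ be the solution starting at $x$ in direction $\theta\in S^{d-1}$. The following facts are proved in Appendix A.

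**Proposition 2.2.** *There are $t_0,C,C_*>0$ such that the following hold for all $g,g'\in\mathcal G$ and $0<r=|x-y|\le t_0$, with distances computed in $\mathbb R^d$.*

*(i) The flow (2.1) is reversible and preserves $d\mu=g(x)^{d-1}dx\,d\theta$.*

*(ii) The optimal path from $x$ to $y$ is unique, and solutions of (2.1) of length at most $t_0$ are optimal. Write this path as $\gamma_{x,\theta}|_{[0,t]}$, with $t=t(x,y)$ and $\theta=\theta(x,y)$, and define $J(x,y)$ by $dy=t^{d-1}J\,dt\,d\theta$. Then $t\le2r$, $J\ge1/2$, and*

$$0\le t-r\le Cr^2,\qquad |\nabla_y(t-r)|+|J-1|+|\nabla_\theta\gamma_{x,\theta}(t)|\le Cr,\qquad |\nabla_yJ|+r|\nabla_y\theta|\le C.$$

*(iii) Let $\ell^g_{xy}(F)$ be the arclength integral of $F$ along this path. Then*

$$0\le\ell^g_{xy}(g')-d_{g'}(x,y)\le C_*r^3\|g'-g\|^2_{C^1(B_{2r}(x))}.$$

We decrease $t_0$ so that these paths stay in $\Omega$ when $x\in U$. For $e=\{i,j\}$ with $i<j$, we write $\ell_e^g=\ell^g_{x_ix_j}$ and $B_e=B_{2r_e}(x_i)$.

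## 3. Recovery Estimates

### 3.1. Recovery from line integrals along the edges

We begin with a lower bound for general pairwise measurements.

**Lemma 3.1.** *Let $\mathcal V$ be a real Hilbert space of dimension $m$, and let $\lambda:\Omega^2\to\mathcal V$ be measurable and symmetric, with $|\lambda|^2\le\beta$. Suppose $0<\Lambda\le\Gamma$, $\beta\Gamma\le\Lambda^2$ and $0<\zeta<1$. With probability at least*

$$1-m\exp\Big(-\frac{c\,\zeta^2\Gamma}{\Lambda\log n}\Big),$$

*every $F\in\mathcal V$ and every symmetric $a\in L^2(\Omega^2)$ satisfy*

$$\sum_{i<j}\langle\lambda(x_i,x_j),F\rangle^2\ge\binom n2\Big(2\langle\mathbb Eb,F\rangle-4\mathbb Ea^2-\frac{4n}\Lambda\mathbb E|b|^2-\frac{n^2}\Gamma|\mathbb Eb|^2\Big)-\zeta\Gamma|F|^2.$$

*Here $b(x)=\int a(x,y)\lambda(x,y)\rho(y)\,dy$, and expectations are over independent points with density $\rho$.*

*Proof.* Write $\lambda_e=\lambda(x_i,x_j)$, where $e$ runs over all pairs. Define a self-adjoint operator $Z$ by

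$$\langle ZF,F\rangle=\min_{v_0,\dots,v_n\in\mathcal V}\ \sum_{e=\{i,j\}}\langle\lambda_e,F-v_0-v_i-v_j\rangle^2+\Gamma|v_0|^2+\Lambda\sum_{i=1}^n|v_i|^2. \tag{3.1}$$

Taking all $v_i=0$ gives $Z\le\sum_e\lambda_e\otimes\lambda_e$. Taking instead $v_0=F$ gives $0\le Z\le\Gamma$. Quadratic duality gives

$$\langle ZF,F\rangle=\max_{(a_e)}\ 2\sum_ea_e\langle\lambda_e,F\rangle-Q(a), \tag{3.2}$$

$$Q(a)=\sum_ea_e^2+\frac1\Lambda\sum_i\Big|\sum_{e\ni i}a_e\lambda_e\Big|^2+\frac1\Gamma\Big|\sum_ea_e\lambda_e\Big|^2.$$

Let $Z^{(j)}$ be the same operator with vertex $j$ deleted, and put $\Delta_j=Z-Z^{(j)}$. We claim that

$$0\le\Delta_j\le5\Lambda,\qquad\sum_j\Delta_j\le4\Gamma. \tag{3.3}$$

Positivity follows from (3.2). For the upper bound, take the minimizer in (3.1) for $Z^{(j)}$. It satisfies $|v_0|\le|F|$ and $\Lambda\sum_{i\ne0,j}|v_i|^2\le\Gamma|F|^2$. Extending it by $v_j=F-v_0$ adds at most

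$$4\Lambda|F|^2+\beta\sum_{i\ne0,j}|v_i|^2\le5\Lambda|F|^2.$$

For the sum, let $a$ maximize (3.2), so that $Q(a)=\langle ZF,F\rangle$. Let $a^j$ be its restriction to the pairs containing $j$. The competitor $a-a^j$ is admissible for $Z^{(j)}$ and lowers the objective by exactly $Q(a^j)$. Since $\beta\le\Lambda\le\Gamma$,

$$\langle\Delta_jF,F\rangle\le Q(a^j)\le2\sum_{e\ni j}a_e^2+\frac2\Lambda\Big|\sum_{e\ni j}a_e\lambda_e\Big|^2.$$

The sum over $j$ is at most $4Q(a)$, which proves (3.3).

Let $\mathbb E_j$ denote conditioning on $x_1,\dots,x_j$. Since $Z^{(j)}$ does not depend on $x_j$, the martingale differences of $Z$ are $D_j=\mathbb E_j\Delta_j-\mathbb E_{j-1}\Delta_j$. Their norms are at most $5\Lambda$. By (3.3) and the exchangeability of $x_j,\dots,x_n$,

$$\mathbb E_{j-1}D_j^2\le5\Lambda\,\mathbb E_{j-1}\Delta_j=\frac{5\Lambda}{n-j+1}\,\mathbb E_{j-1}\sum_{l\ge j}\Delta_l\le\frac{20\Lambda\Gamma}{n-j+1}.$$

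We use the matrix Freedman inequality [15, Theorem 1.2]. If self-adjoint $m\times m$ martingale differences have norm at most $R$ and $\sum_j\mathbb E_{j-1}D_j^2\le\sigma^2$, then their sum has an eigenvalue below $-t$ with probability at most $m\exp(-t^2/(2\sigma^2+2Rt/3))$. Hence $Z\ge\mathbb EZ-\zeta\Gamma$ with the stated probability.

Finally, insert $a_e=a(x_i,x_j)$ in (3.2) and take expectations. Expanding the squares according to whether two pairs are equal, adjacent or disjoint gives

$$\mathbb EQ(a)\le\binom n2\Big(4\mathbb Ea^2+\frac{4n}\Lambda\mathbb E|b|^2+\frac{n^2}\Gamma|\mathbb Eb|^2\Big).\qquad\square$$

To apply the lemma, fix $g\in\mathcal G$ and a smooth cutoff $0\le\chi\le1$ such that $U$ contains the $2\varepsilon$-neighbourhood of $\operatorname{supp}\chi$. Assume

$$\varepsilon_\chi:=\varepsilon(1+\operatorname{Lip}\chi)\le\min\{t_0,1\}.$$

Put $\lambda_{xy}=\varepsilon^{-1}\ell^g_{xy}$ if $|x-y|<\varepsilon$ and the optimal path meets $\operatorname{supp}\chi$, and put $\lambda_{xy}=0$ otherwise.

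For a scale $H=\tau\varepsilon$ with $1/n\le\tau\le1/4$, equip $W^{s,2}(\mathbb R^d)$ with the norm $|V|_H=\|(1-H^2\Delta)^{s/2}V\|$, and denote the dual norm by $|\cdot|_{H}'$. Cut a path into at most $C/\tau$ arcs of length at most $H$. The Sobolev inequality on a ball of radius $H$ around each arc, followed by Cauchy–Schwarz, gives

$$(|\lambda_{xy}|_H')^2\le C\tau H^{-d}=C\varepsilon^{-d}\tau^{1-d}=:\beta. \tag{3.4}$$

Let $P$ be the Fourier projection onto $|\xi|\le1/H$. The next lemma, proved in Appendix B, supplies the coefficients $a$.

**Lemma 3.2.** *Let $F\in W^{s,2}(\mathbb R^d)$ and $\Phi=P(\chi F)$. There is a symmetric $a\in L^2(\Omega^2)$ such that the functionals $b(x)=\int a(x,y)\lambda_{xy}\,\rho(y)\,dy$ satisfy*

$$(\mathbb Eb)(F)\ge\tau\varepsilon^d\big(c\|\Phi\|^2-C\varepsilon_\chi\|F\|^2\big),\qquad |\mathbb Eb|_H'\le C\tau\varepsilon^d\|\Phi\|,$$

$$\mathbb Ea^2\le C\tau\varepsilon^d\|\Phi\|^2,\qquad \mathbb E(|b|_H')^2\le C\tau^{2-q}\varepsilon^d\log n\,\|\Phi\|^2.$$

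**Theorem 3.3.** *Let $p\ge1$ and $0<\zeta<1$. There is $C_\zeta\ge1$, depending also on $p$, with the following property. Suppose $\varepsilon_\chi\le1/C_\zeta$ and $C_\zeta h\le H\le\varepsilon/4$. With probability at least $1-n^{-p}$, every $F\in W^{s,2}(\mathbb R^d)$ satisfies*

$$\|\chi F\|\le C\Big(\frac{\varepsilon}{HN}\sum_{i<j}\lambda_{x_ix_j}(F)^2\Big)^{1/2}+\zeta\|F\|+H^s\big(\|F\|_{W^{s,2}}+\|\chi F\|_{W^{s,2}}\big).$$

*The constant $C$ does not depend on $\zeta$.*

*Proof.* The hypotheses give $r_n\le\varepsilon\le1/C_\zeta$. Thus $n$ is large when $C_\zeta$ is large, and $H,\tau,\varepsilon^d\ge1/n$.

Choose an $n^{-d-10}$-dense subset of $\Omega$ with at most $n^C$ points. Let $\mathcal V$ be the $|\cdot|_H$-orthogonal complement of the functions vanishing on this set, so that $\dim\mathcal V\le n^C$. Restrict the functionals $\lambda_{xy}$ to $\mathcal V$, and set

$$\Gamma=N\tau,\qquad\Lambda=C_1n\tau^{1-q}\log n.$$

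Since $2q\ge d$, (3.4) gives $\beta\Gamma=Cn^2\tau^{2-d}\le\Lambda^2$ for a fixed large $C_1$. The definition of $h$ gives

$$\frac{\Gamma}{\Lambda\log n}=\frac{n\varepsilon^d\tau^q}{C_1\log^2n}\ge\frac{C_\zeta^q}{C_1}\log n.$$

For any fixed $\zeta'\in(0,1)$, Lemma 3.1 therefore holds with probability at least $1-n^{-p}$ once $C_\zeta$ is large.

Use the function $a$ of Lemma 3.2, multiplied by a small constant $t$. Each of the three negative terms in the bracket of Lemma 3.1 has size at most $Ct^2\tau\varepsilon^d\|\Phi\|^2$, so the linear term absorbs them. For all $F\in\mathcal V$ we obtain

$$\|P(\chi F)\|^2\le\frac C{N\tau}\sum_{i<j}\lambda_{x_ix_j}(F)^2+C(\varepsilon_\chi+\zeta')|F|_H^2. \tag{3.5}$$

For general $F$, let $F'$ be its orthogonal projection onto $\mathcal V$. Then $F-F'$ vanishes on the chosen set, and its gradient is bounded by $CH^{-1-d/2}|F|_H$. Hence $|F-F'|\le Cn^{-5}|F|_H$ on $\Omega$. It follows that (3.5) holds for $F$, with larger constants and an extra term $Cn^{-8}|F|_H^2$.

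To finish, use

$$|F|_H\le C\big(\|F\|+H^s\|F\|_{W^{s,2}}\big),\qquad\|(1-P)(\chi F)\|\le H^s\|\chi F\|_{W^{s,2}},$$

and take first $\zeta'$ small and then $C_\zeta$ large. $\square$

### 3.2. Recovery from geodesic edge weights

We can now prove the main result. The event in its statement depends on the true density $g$, but not on the competitor $g'$.

**Theorem 3.4.** *Let Assumption 2.1 hold and let $p\ge1$. There are $C,C_0,\varepsilon_*>0$, depending also on $p$, such that the following holds for each $g\in\mathcal G$ and $C_0r_n\le\varepsilon\le\varepsilon_*$. With probability at least $1-n^{-p}$, we have $|\mathbb A|\le CN$ and*

$$\|g'-g\|_{L^2(K)}\le C\,\omega\big(\delta(g',g)\big)\qquad\text{for all }g'\in\mathcal G. \tag{3.6}$$

*More generally, on the same event, $\|f\|_{L^2(K)}\le C\omega(\|z\|_{\mathbb A})$ whenever $\|f\|_{W^{s,\infty}}\le2M$ and*

$$|\ell_e^g(f)|\le\varepsilon|z_e|+3C_*r_e^3\|f\|^2_{C^1(B_e)}\qquad(e\in\mathbb A). \tag{3.7}$$

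In particular, for $d\le4$, every $g'\in\mathcal G$ that reproduces the weights satisfies

$$\|g'-g\|_{L^2(K)}\le C\Big(\frac{\log^6n}{N}\Big)^{s/d}.$$

The same bound holds for the diffusivities $g^{-(d+2)}$.

*Proof.* By Proposition 2.2(iii), (3.7) holds for $f=g'-g$ and $z=(d_{g'}-d_g)/\varepsilon$. It therefore suffices to prove the general statement. Write $\delta=\|z\|_{\mathbb A}$. We will choose $\zeta\in(0,1)$ first, and then $\varepsilon_*$ and $C_0$.

*Step 1: nested cutoffs.* Choose smooth $0\le\chi_j\le1$, $j\ge0$, supported in $U$, such that

- $\chi_0=1$ on $K$;
- $\chi_{j+1}=1$ on the $c2^{-j}$-neighbourhood of $\operatorname{supp}\chi_j$;
- $\|\chi_j\|_{C^k}\le C2^{jk}$ for $k\le s$.

Put $F_j=\chi_jf$ and $X_j=\|F_j\|$. The $W^{s,2}$ and $W^{s,\infty}$ norms of $F_j$ and $F_{j+1}$ are at most $M_j:=C2^{js}$.

Let $\varepsilon_j=\min\{\varepsilon,\varepsilon_*2^{-js}\}$ and $h_j=h(\varepsilon_j)$. Then $\varepsilon/\varepsilon_j\le2^{js}$ and $h_j\le2^{js}h$. Let $j_*$ be the last index with $\varepsilon_*2^{-js}\ge C_0r_n$.

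For $\varepsilon_*$ small and $C_0$ large, we have $C_\zeta h_j\le\varepsilon_j/4$ for all $j\le j_*$, and Theorem 3.3 applies to $(\varepsilon_j,\chi_j)$. Apply it with exponent $p+1$ to every $H=2^{-k}\varepsilon_j/4$ in $[C_\zeta h_j,\varepsilon_j/4]$. This involves $\mathcal O(\log^2n)$ events, and rounding extends the estimate to every $H$ in the interval.

Since $n\varepsilon_j^d\ge\log^3n$, the Chernoff bound for vertex degrees shows that at most $Cn^2\varepsilon_j^d$ pairs are closer than $\varepsilon_j$. All these events hold together with probability at least $1-n^{-p}$.

*Step 2: a recursion.* For an edge that contributes at level $j$, the ball $B_e$ lies in $\{\chi_{j+1}=1\}$. Theorem 3.3 with $F=F_{j+1}$, together with (3.7), gives

$$X_j\le\zeta X_{j+1}+CM_jH^s+C\Big(\frac{\varepsilon_j}H\Big)^{1/2}\Big(2^{js(d+2)/2}\delta+\varepsilon_j^2\|F_{j+1}\|_{C^1}^2\Big). \tag{3.8}$$

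The Gagliardo–Nirenberg inequality and $s\ge d/2+3$ give

$$\|F_{j+1}\|_{C^1}^2\le CM_j^2\Big(\frac{X_{j+1}}{M_j}\Big)^{\frac{2(s-1)}{s+d/2}}\le CM_jX_{j+1}\Big(\frac{X_{j+1}}{M_j}\Big)^{\frac1{2s}}. \tag{3.9}$$

Choose

$$H=\min\Big\{\frac{\varepsilon_j}4,\ \max\Big\{C_\zeta h_j,\ (\varepsilon\delta^2)^{\frac1{2s+1}},\ \Big(\frac{\zeta X_{j+1}}{M_j}\Big)^{1/s}\Big\}\Big\}.$$

With this choice,

$$M_jH^s\le\zeta X_{j+1}+C_\zeta^s2^{js^2}M_j\,\omega(\delta),\qquad(\varepsilon_j/H)^{1/2}\delta\le2\omega(\delta).$$

By (3.9), the quadratic term in (3.8) is at most

$$C\zeta^{-1}\varepsilon_j^2M_jX_{j+1}\le C\zeta^{-1}\varepsilon_*^2X_{j+1}\le\zeta X_{j+1},$$

provided $\varepsilon_*$ is small. Consequently,

$$X_j\le C_2\zeta X_{j+1}+C'_\zeta L^j\omega(\delta)\qquad(0\le j\le j_*),$$

where $C_2$ and $L$ do not depend on $\zeta$.

*Step 3: iteration.* Fix $\zeta$ with $C_2\zeta\le\min\{1/(2L),2^{-2s^2}\}$. Since $X_{j_*+1}\le C$,

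$$X_0\le C\omega(\delta)+C2^{-2s^2(j_*+1)}\le C\omega(\delta)+Cr_n^{2s}.$$

The inequality $r_n^2\le h$ completes the proof. $\square$

### 3.3. Optimality

The lower bounds hold for arbitrary vertices. The first one uses the Borsuk–Ulam theorem, as in the theory of nonlinear widths [4], with the parametrization of Hobby and Rice [7].

**Theorem 3.5.** *Let $g\in\mathcal G$ satisfy $\inf g>\underline g$, $\sup g<1$ and $\|g\|_{W^{s,\infty}}<M$. Let $\varepsilon\le\min\{t_0,1\}$ and $N\ge1$. Take any vertices for which at most $C_3N$ pairs are closer than $\varepsilon/\underline g$. The following hold with constants depending also on $g$ and $C_3$.*

*(i) There is $f$ such that $g+f$ and $g-f$ belong to $\mathcal G$ and have identical weight matrices, while*

$$\|f\|_{L^2(K)}\ge cN^{-s/d},\qquad\delta(g+f,g)\le C\varepsilon^2N^{-2(s-1)/d}.$$

*(ii) For each $0<\delta\le1$ there is $g'\in\mathcal G$ with $\delta(g',g)\le\delta$ and*

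$$\|g'-g\|_{L^2(K)}\ge c\big(\delta+(\varepsilon\delta^2)^{s/(2s+1)}\big).$$

Random vertices satisfy the counting hypothesis with high probability when $\varepsilon\ge r_n$. The misfit in (i) contributes only $o(N^{-s/d})$ to $\omega$. Thus the term $h^s$ in (3.6) cannot be replaced by $o(N^{-s/d})$, even for a fixed $g$.

*Proof.* (i) Let $m=\lceil C_3N\rceil$ and $H=cm^{-1/d}$. Place $2m$ disjoint smooth bumps $\varphi_k=cH^s\varphi((\cdot-y_k)/H)$ in $K$.

For $u\in S^m\subset\mathbb R^{m+1}$, cut $[0,2m]$ into consecutive intervals of lengths $2mu_l^2$, and assign the value $\operatorname{sgn}u_l$ to the $l$-th interval. Let $a_k(u)$ be the integral of this step function over $[k-1,k]$, and put $f_u=\sum_ka_k(u)\varphi_k$. The map $u\mapsto f_u$ is continuous and odd, and $g+f_u\in\mathcal G$. At least $m$ of the coefficients equal $\pm1$, so $\|f_u\|_{L^2(K)}\ge cH^s$.

Only the at most $m$ pairs in the hypothesis can have nonzero weight, and their weights depend continuously on $u$. By the Borsuk–Ulam theorem, they agree at some $u$ and $-u$. For $f=f_u$, Proposition 2.2(iii) gives

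$$d_{g\pm f}=d_g\pm\ell_e^g(f)+\mathcal O(\varepsilon^3H^{2s-2})\quad\text{on }\mathbb A.$$

The two left-hand sides are equal, so adding these identities bounds the misfit.

(ii) The density $g+c\delta$ gives the lower bound $c\delta$. Put $H=(\varepsilon\delta^2)^{1/(2s+1)}$. If $H>\varepsilon$, then $H^s\le\delta$ and we are done.

Otherwise, let $f$ be a sum of at least $cH^{-d}$ disjoint bumps in $K$, of radius $cH$ and height $c'H^s$, with independent random signs. An edge meets at most $C\varepsilon/H$ of them, so

$$\mathbb E\big(\ell_e^g(f)/\varepsilon\big)^2\le Cc'^2H^{2s+1}/\varepsilon=Cc'^2\delta^2.$$

Some choice of signs therefore has $\|\ell^g(f)/\varepsilon\|_{\mathbb A}\le Cc'\delta$. The nonlinear remainder is at most $Cc'^2\varepsilon^2H^{2s-2}\le Cc'\delta$. For small $c'$, the density $g'=g+f$ has the required properties. $\square$

## 4. Consequences for Learning the Diffusivity

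### 4.1. From straight lines to the optimal rate

The loss used in [16] replaces optimal paths by segments. Up to quadrature and the choice of model class, this is the first step of the following Gauss–Newton scheme.

Fix open sets $U=U_1\Supset U_2\Supset\dots\Supset U_k\supset K$, with corresponding edge sets $\mathbb A_l$. Start from a constant $g_0\in\mathcal G$, and choose

$$g_l\in\operatorname*{argmin}_{v\in\mathcal G}\ \sum_{e\in\mathbb A_l}\big(\ell_e^{g_{l-1}}(v)-\varepsilon\eta^{-1}(w_e)\big)^2.$$

Each problem is convex and has a solution by the Arzelà–Ascoli theorem.

**Corollary 4.1.** *Under the hypotheses of Theorem 3.4, with constants depending also on $U_1,\dots,U_k$, with probability at least $1-n^{-p}$,*

$$\|g_k-g\|_{L^2(K)}\le C(h^s+\varepsilon^{2k}).$$

*Proof.* Choose compact sets $K_l\subset U_l$ with $\overline{U_{l+1}}\subset\operatorname{int}K_l$ for $l<k$, and $K_k=K$. Apply Theorem 3.4, with exponent $p+1$, to each pair $(K_l,U_l)$. Put $f_l=g_l-g$, $X_l=\|f_l\|_{L^2(K_l)}$ for $l\ge1$, and $X_0=1$.

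As in (3.9), we have $\|f_{l-1}\|^2_{C^1(B_e)}\le CX_{l-1}^{1+1/(2s)}$ for $e\in\mathbb A_l$. Testing the minimization with $v=g$ and using Proposition 2.2(iii) gives

$$\|\ell^{g_{l-1}}(g_l)-d_g\|_{\mathbb A_l}\le C\varepsilon^3X_{l-1}^{1+1/(2s)}.$$

Now write

$$\ell_e^g(f_l)=[\ell_e^g(g_l)-d_{g_l}]+[d_{g_l}-\ell_e^{g_{l-1}}(g_l)]+[\ell_e^{g_{l-1}}(g_l)-d_g].$$

Proposition 2.2(iii) bounds the first two brackets. Hence $f_l$ satisfies (3.7) with $\|z\|_{\mathbb A_l}\le C\varepsilon^2X_{l-1}^{1+1/(2s)}$. Since $5s/(2s+1)\ge2$, Theorem 3.4 gives $X_l\le C(h^s+\varepsilon^2X_{l-1})$, and the claim follows by induction. $\square$

If $\varepsilon$ is a negative power of $n$, a fixed number of convex problems thus reaches the error $h^s$. The synthetic experiments of [16] generate their data along straight segments. That case is covered directly by (3.7), with a constant reference density and $f$ equal to the difference of the two densities being compared.

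### 4.2. Regular grids

On a grid, even the full distance matrix leaves an error of order $n^{-s/d}$.

**Proposition 4.2.** *Let $\Omega=[0,1]^d$ and $n=m^d$, and take as vertices $\Omega\cap m^{-1}\big(\mathbb Z^d+(\tfrac14,\dots,\tfrac14)\big)$. There are $g_\pm\in\mathcal G$ with $d_{g_+}(x_i,x_j)=d_{g_-}(x_i,x_j)$ for all $i,j$, and $\|g_+-g_-\|_{L^2(K)}\ge cn^{-s/d}$.*

*Proof.* Let $g_0=(1+\underline g)/2$ and $g_\pm(x)=g_0\pm cm^{-s}\cos(2\pi m\,x\cdot\mathbf e_1)$. Folding $\mathbb R^d$ onto the cube by reflections preserves $g_\pm$ and the lengths of paths. Distances in $\Omega$ therefore equal those in $\mathbb R^d$. The isometry $x\mapsto x_i+x_j-x$ exchanges $x_i$ with $x_j$, and $g_+$ with $g_-$. $\square$

### 4.3. Dimensions above four

For fixed $\varepsilon$ and $d\ge5$, Theorem 3.4 gives the resolution $n^{-1/(d-2)}$ up to logarithms, instead of $n^{-2/d}$. The obstruction is that a constant shift of $g$ can be almost hidden by placing a dipole at each vertex.

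**Proposition 4.3.** *Let $d\ge5$, fix $\varepsilon\le t_0$, and let $g\equiv(1+\underline g)/2$. Suppose*

$$\alpha>\frac{s+1}{s(d-2)-1}.$$

*For every $C$, estimate (3.6) with $h$ replaced by $n^{-\alpha}$ fails with probability tending to one.*

The threshold is below $2/d$ when $s>(d+2)/(d-4)$, and it tends to $1/(d-2)$ as $s\to\infty$. So the exponent $q$ is the best one that works for all $s$, in every dimension.

*Proof.* Choose $b$ with $(d-2-1/s)^{-1}<b<\alpha s/(s+1)$, and put $\varrho=n^{-b}$ and $A=c\varrho^{s+1}$. Let $V(y)=y\psi(|y|)$, where $\psi\in C_c^\infty(0,1)$ and $\int t\psi(t)\,dt=1$. Define

$$f(x)=A\Big(1+\frac1\varrho\sum_{l=1}^nx_l\cdot V\Big(\frac{x-x_l}\varrho\Big)\Big).$$

Since $b>1/d$, the balls $B_\varrho(x_l)$ have vanishing total volume and, with probability tending to one, bounded overlap. Hence $g+f\in\mathcal G$ and $\|f\|_{L^2(K)}\ge cA\gg n^{-\alpha s}$.

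Consider the segment from $x_i$ to $x_j=x_i+r\theta$, with $r\ge\varrho$. The constant and the two endpoint dipoles contribute

$$A(r+x_i\cdot\theta-x_j\cdot\theta)=0$$

to the integral of $f$. Thus $|\ell_e^g(f)|\le CA(\mathbf 1_{r_e<\varrho}+k_e)$, where $k_e$ counts the other vertices within distance $\varrho$ of the segment.

Since $n\varrho^{d-1}\to0$, we have $\mathbb Ek_e^2\le Cn\varrho^{d-1}$. Markov's inequality and Proposition 2.2(iii) show that, with probability tending to one,

$$\delta(g+f,g)^2\le A^2n\varrho^{d-1}\log n+C\varrho^{4s-4}=o(A^{2+1/s}).$$

Both misfit terms in $\omega$ are therefore $o(A)$. $\square$

## 5. Conclusion

In dimensions two to four, the resolution of a random $\varepsilon$-graph is set by its number of edges. Its weights determine the diffusivity well below the vertex spacing, and Theorem 3.4 gives the accuracy of data that this requires.

We have not determined the optimal power of the logarithm, or whether the rate persists below the smoothness $d/2+3$. Proposition 4.3 concerns stability, so the optimal rate from exact data in dimensions $d\ge5$ also remains open.

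## References

[1] S. Boucheron, G. Lugosi and P. Massart, *A sharp concentration inequality with applications*, Random Structures Algorithms, 16 (2000).

[2] A. Cohen, M. Davenport and D. Leviatan, *On the stability and accuracy of least squares approximations*, Found. Comput. Math., 13 (2013).

[3] R. G. Cooke, *A monotonic property of Bessel functions*, J. London Math. Soc., 12 (1937).

[4] R. DeVore, R. Howard and C. Micchelli, *Optimal nonlinear approximation*, Manuscripta Math., 63 (1989).

[5] C. Fefferman, S. Ivanov, M. Lassas and H. Narayanan, *Reconstruction of a Riemannian manifold from noisy intrinsic distances*, arXiv:1905.07182.

[6] C. Fefferman, J. Marty and K. Ren, *Recovering geodesic distances from noisy observations*, arXiv:2511.13025.

[7] C. Hobby and J. Rice, *A moment problem in $L_1$ approximation*, Proc. Amer. Math. Soc., 16 (1965).

[8] H. Huang, P. Jiradilok and E. Mossel, *Denoising distances beyond the volumetric barrier*, arXiv:2604.00432.

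[9] D. Krieg and M. Ullrich, *Function values are enough for $L_2$-approximation*, Found. Comput. Math., 21 (2021).

[10] S. Minsker and X. Wei, *Moment inequalities for matrix-valued U-statistics of order 2*, arXiv:1801.05921.

[11] R. G. Mukhometov, *The reconstruction problem of a two-dimensional Riemannian metric, and integral geometry*, Dokl. Akad. Nauk SSSR, 232 (1977).

[12] P. Stefanov and G. Uhlmann, *Stability estimates for the X-ray transform of tensor fields and boundary rigidity*, Duke Math. J., 123 (2004).

[13] A. Tarikere and H. Zhou, *Stability and statistical inversion of travel time tomography*, arXiv:2309.12544.

[14] J. Taupin, *Estimation of conformal metrics*, arXiv:2602.16466.

[15] J. A. Tropp, *Freedman's inequality for matrix martingales*, Electron. Commun. Probab., 16 (2011).

[16] Y. Yang, S. Lee, J. Calder and W. Hao, *Energy approach from $\varepsilon$-graph to continuum diffusion model with connectivity functional*, arXiv:2510.25114.

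## Appendix A. Proof of Proposition 2.2

(i) Reversibility is immediate from (2.1). For a fixed vector $v$, the spherical divergence of $\theta\mapsto v-(\theta\cdot v)\theta$ is $-(d-1)\theta\cdot v$. With $v=\nabla\log g$, this cancels $\theta\cdot\nabla\log g^{d-1}$. Hence $\mu$ is invariant.

(ii) Since $s\ge4$, the flow and $\gamma''$ are bounded in $C^2$ as functions of $(\theta,t)$ for $|t|\le1$. Taylor's formula gives

$$\gamma_{x,\theta}(t)=x+t\theta+t^2\int_0^1(1-u)\gamma_{x,\theta}''(ut)\,du.$$

The map $E_x(v)=\gamma_{x,v/|v|}(|v|)$ therefore satisfies

$$|D^k(E_x(v)-x-v)|\le C|v|^{2-k}\qquad(k=0,1,2,\ v\ne0).$$

It is a $C^1$ diffeomorphism on a ball of fixed radius. An optimal path exists, solves (2.1), and has length at most $r/\underline g$. For small $r$, injectivity of $E_x$ identifies this path uniquely. The estimates follow from $t=|v|$, $\theta=v/|v|$ and $J=\det DE_x(v)$, where $v=E_x^{-1}(y)$.

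(iii) The lower bound is the definition of $d_{g'}$. The optimal paths for $g$ and $g'$ have bounded curvature. They are thus graphs of functions $u_0,u_1:[0,r]\to\mathbb R^{d-1}$ over the segment $[x,y]$, with zero boundary values and slopes at most $Cr\le1$. Put

$$\mathcal L_v(u)=\int_0^rv(t,u(t))\sqrt{1+|u'(t)|^2}\,dt,\qquad\phi=u_1-u_0,\qquad f=g'-g.$$

On the convex set $|u'|\le1$, the second variation of $\mathcal L_{g'}$ in the direction $\phi$ is at least

$$\int_0^r\big(c|\phi'|^2-C|\phi||\phi'|-C|\phi|^2\big)\,dt\ge\frac c2\|\phi'\|_{L^2}^2,$$

by the Poincaré inequality and the smallness of $r$. Since $u_0$ is critical for $\mathcal L_g$,

$$|D\mathcal L_{g'}(u_0)\phi|=|D\mathcal L_f(u_0)\phi|\le C\|f\|_{C^1}\int_0^r(|\phi|+r|\phi'|)\,dt\le Cr^{3/2}\|f\|_{C^1}\|\phi'\|_{L^2},$$

where the $C^1$ norm is taken over $B_{2r}(x)$. Taylor's formula and Young's inequality now give $\mathcal L_{g'}(u_0)-\mathcal L_{g'}(u_1)\le Cr^3\|f\|_{C^1}^2$. $\square$

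## Appendix B. Proof of Lemma 3.2

Let $S=(1-\varepsilon^2\Delta)^{1/2}$. For an even $\kappa\in C_c^\infty(-1,1)$, define

$$\mathcal B_\kappa(V,G)=\frac1\varepsilon\int_{\mathbb R}\kappa(t/\varepsilon)\int V(z)\,G(\gamma_{z,\theta}(t))\,d\mu(z,\theta)\,dt,$$

$$m_\kappa(\xi)=\int_{S^{d-1}}\int_{\mathbb R}\kappa(t)\cos(t\,\xi\cdot\theta)\,dt\,d\theta.$$

Let $\mathcal M_\kappa$ be the Fourier multiplier with symbol $m_\kappa(\varepsilon\xi)$. The next lemma is an elementary version, for short paths, of the ellipticity of the normal operator [12].

**Lemma B.1.** *With constants depending on $\kappa$, the following hold.*

*(i) We have $|m_\kappa(\xi)|\le C/(1+|\xi|)$. If $\kappa$ is nonzero, constant near $0$, and nonincreasing on $[0,\infty)$, then also $m_\kappa(\xi)\ge c/(1+|\xi|)$.*

*(ii) For $V,Y\in L^2(\mathbb R^d)$ and $G=\chi g^{1-d}Y$,*

$$|\mathcal B_\kappa(V,G)-\langle\chi V,\mathcal M_\kappa Y\rangle|\le C\varepsilon_\chi\|V\|\,\|S^{-1}Y\|.$$

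*Proof.* (i) The Fourier transform of $\kappa$ decays rapidly, and $\{\theta:|\xi\cdot\theta|\le R\}$ has measure at most $CR/|\xi|$. This gives the upper bound.

For the lower bound, let $j(u)$ be the spherical average of $\cos(u\theta_1)$, and put $I_d(R)=\int_0^Rj(u)\,du$. When $d=2$, $j$ is the Bessel function $J_0$. The integral $\int_0^RJ_0$ is positive for every $R>0$ [3] and tends to $1$. Hence $I_2(R)\ge c\min\{R,1\}$.

In general, $j(u)$ is the spherical average of $J_0(\sigma u)$, where $\sigma=|(\theta_1,\theta_2)|\le1$. So $I_d(R)$ is an average of $\sigma^{-1}I_2(\sigma R)$ and obeys the same lower bound. Integration by parts gives

$$m_\kappa(\xi)=\frac{2|S^{d-1}|}{|\xi|}\int_0^1(-\kappa'(t))\,I_d(t|\xi|)\,dt\ge\frac c{1+|\xi|}.$$

(ii) Put $k(t)=2\varepsilon^{-1}\kappa(t/\varepsilon)t^{1-d}$, so that $\mathcal M_\kappa$ is convolution with $k(|\cdot|)$. The difference to be estimated is $\iint V(z)R(z,y)Y(y)\,dz\,dy$, where

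$$R(z,y)=\frac{k(t(z,y))}{J(z,y)}\Big(\frac{g(z)}{g(y)}\Big)^{d-1}\chi(y)-k(|z-y|)\chi(z).$$

This kernel vanishes for $r=|z-y|\ge\varepsilon$. We have $|k^{(l)}(t)|\le C\varepsilon^{-1}t^{1-d-l}$ for $l\le2$. Proposition 2.2(ii) then gives

$$|R|+r|\nabla_yR|\le C(1+\operatorname{Lip}\chi)\,\varepsilon^{-1}r^{2-d}.$$

By Young's convolution inequality, $T(y)=\int V(z)R(z,y)\,dz$ satisfies $\|T\|+\varepsilon\|\nabla T\|\le C\varepsilon_\chi\|V\|$. The claim follows from $|\langle T,Y\rangle|\le\|ST\|\,\|S^{-1}Y\|$. $\square$

*Proof of Lemma 3.2.* Put $Y=S\Phi$ and $G=\chi g^{1-d}Y$. Then $\|G\|\le C\tau^{-1}\|\Phi\|$.

*Step 1: construction of $a$.* Choose an even $\Psi\in C_c^\infty(-\frac18,\frac18)$ and $\alpha\in C_c^\infty(\frac12,1)$, both nonnegative with integral one. For $y=\gamma_{x,\theta}(t)$ with $\varepsilon/2<t<\varepsilon$, set

$$A(x,y)=\frac1\varepsilon\int\Psi(u/\varepsilon)\,G\big(\gamma_{x,\theta}(t/2+u)\big)\,du,\qquad\nu(x,y)=\frac{g(x)^{d-1}\alpha(t/\varepsilon)}{\varepsilon\,t^{d-1}J(x,y)}.$$

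Set both to zero for all other pairs. Then $\nu\,dx\,dy=\varepsilon^{-1}\alpha(t/\varepsilon)\,dt\,d\mu$ and $\nu\le C\varepsilon^{-d}$. Both $A$ and $\nu$ are symmetric by Proposition 2.2(i).

Where $A\nu\ne0$, the optimal path meets $\operatorname{supp}\chi$. Hence $x,y\in U$ and $\lambda_{xy}=\varepsilon^{-1}\ell^g_{xy}$ there. Define

$$a(x,y)=\tau\varepsilon^d\,\frac{A(x,y)\,\nu(x,y)}{\rho(x)\rho(y)}.$$

*Step 2: the first three estimates.* Invariance of $\mu$ gives

$$(\mathbb Eb)(V)=\tau\varepsilon^d\,\mathcal B_\kappa(V,G),\qquad\kappa(v)=\int\alpha(t)\int_{-t/2}^{t/2}\Psi(v+u)\,du\,dt.$$

This $\kappa$ is even and equals one near zero. For $v\ge0$, we have $\kappa'(v)=-\Psi_1(v)$, where

$$\Psi_1(v)=\int\alpha(t)\Psi(v-t/2)\,dt\ge0$$

is supported in $(\frac18,\frac58)$. By Lemma B.1(i), the symbol of $\mathcal M_\kappa S$ lies between two positive constants. In particular, $\langle\chi F,\mathcal M_\kappa S\Phi\rangle\ge c\|\Phi\|^2$. Lemma B.1(ii) and $\|\Phi\|\le\|F\|$ now give both estimates for $\mathbb Eb$.

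In the same way,

$$\iint A^2\nu=\mathcal B_{\Psi*\Psi}(G,G)\le C\|G\|\,\|\Phi\|\le C\tau^{-1}\|\Phi\|^2. \tag{B.1}$$

Hence $\mathbb Ea^2\le C\tau^2\varepsilon^d\iint A^2\nu\le C\tau\varepsilon^d\|\Phi\|^2$.

*Step 3: the edges at one vertex.* We have $b(x)=\tau\varepsilon^dg(x)^{d-1}\rho(x)^{-1}\Pi_x$, where

$$\Pi_x(V)=\frac1{\varepsilon^2}\int\alpha(t/\varepsilon)\int_{S^{d-1}}A(x,\gamma_{x,\theta}(t))\int_0^tV(\gamma_{x,\theta}(u))\,du\,d\theta\,dt.$$

It remains to prove

$$\int(|\Pi_x|_H')^2\,dx\le C\varepsilon^{-d}\tau^{-q}\log n\,\|\Phi\|^2. \tag{B.2}$$

Split the $u$-integral at $\varrho=\varepsilon\tau^{1/2}\in[H,\varepsilon/2]$, and write $\Pi_x=\Pi_x^{\rm in}+\Pi_x^{\rm out}$. Let $|V|_H\le1$.

For the outer part, Cauchy–Schwarz in polar coordinates gives

$$\int_{S^{d-1}}\Big(\frac1\varepsilon\int_\varrho^\varepsilon|V(\gamma_{x,\theta}(u))|\,du\Big)^2d\theta\le\frac C{\varepsilon^2}\int_\varrho^\varepsilon u^{1-d}\,du\le C\varepsilon^{-d}\tau^{1-d/2}\log n.$$

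Combined with (B.1), this yields

$$\int(|\Pi_x^{\rm out}|_H')^2\,dx\le C\varepsilon^{-d}\tau^{-d/2}\log n\,\|\Phi\|^2.$$

For the inner part, we use the fact that a short initial piece of an edge depends slowly on its direction. Let

$$\phi(\theta)=\frac1\varepsilon\int_0^\varrho V(\gamma_{x,\theta}(u))\,du.$$

By Proposition 2.2(ii), $|\phi|+|\nabla_\theta\phi|\le C\varepsilon^{-1}\int_0^\varrho(|V|+u|\nabla V|)\,du$. On $[0,H]$ use the Sobolev bound $|V|+H|\nabla V|\le CH^{-d/2}$. On $[H,\varrho]$ use $|V|+u|\nabla V|\le(u/H)(|V|+H|\nabla V|)$ and Cauchy–Schwarz in polar coordinates. We obtain

$$\|\phi\|^2_{W^{1,2}(S^{d-1})}\le\frac C{\varepsilon^2H^2}\Big(H^{4-d}+\int_H^\varrho u^{3-d}\,du\Big)\le C\varepsilon^{-d}\tau^{-q}\log n. \tag{B.3}$$

The last integral changes behaviour at $d=4$, which accounts for the definition of $q$.

Integrating first in $t$ and then passing to the variable $y$ gives $\Pi_x^{\rm in}(V)=\int Y\,\Xi\,dy$, where

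$$\Xi(y)=\chi(y)\,g(y)^{1-d}\,\frac{\Psi_1(t(x,y)/\varepsilon)}{\varepsilon\,t(x,y)^{d-1}J(x,y)}\,\phi(\theta(x,y)).$$

This function is supported where $\varepsilon/16\le|y-x|\le\varepsilon$. Proposition 2.2(ii) and $\varepsilon\operatorname{Lip}\chi\le1$ give

$$\|\Xi\|+\varepsilon\|\nabla\Xi\|\le C\varepsilon^{-d/2}\|\phi\|_{W^{1,2}(S^{d-1})}.$$

Write $Y=Y_0+\varepsilon\operatorname{div}Y_1$, with $Y_0=S^{-2}Y$ and $Y_1=-\varepsilon\nabla S^{-2}Y$. Then $\|Y_0\|^2+\|Y_1\|^2=\|\Phi\|^2$. Integration by parts and (B.3) yield

$$(|\Pi_x^{\rm in}|_H')^2\le C\varepsilon^{-2d}\tau^{-q}\log n\int_{B_\varepsilon(x)}\big(|Y_0|^2+|Y_1|^2\big)\,dy.$$

Integrating in $x$ and adding the outer part proves (B.2), and with it the lemma. $\square$
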